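\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pA}{\mathscr{A}}
\newcommand{\pB}{\mathscr{B}}
\newcommand{\pE}{\mathscr{E}}
\newcommand{\pG}{\mathscr{G}}
\newcommand{\pM}{\mathscr{M}}
\newcommand{\pP}{\mathscr{P}}
\newcommand{\pQ}{\mathscr{Q}}
\newcommand{\pT}{\mathscr{T}}
\newcommand{\pW}{\mathscr{W}}
\newcommand{\pX}{\mathscr{X}}
\newcommand{\pY}{\mathscr{Y}}
\newcommand{\pZ}{\mathscr{Z}}

\title{So Long Sucker: Winning Coalitions of the Four-Player Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{So Long Sucker} is a four-player elimination game due to Hausner, Nash, Shapley and Shubik, played with $c$ chips per player on $k$ piles. It was designed so that nobody can win without allies. Its mathematical analysis has nevertheless been confined to two-player endgames, where alliances play no part.

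We determine which coalitions can force a win from the starting position: exactly those containing at least two of the three players who do not move first. We prove this for $c\geq 7$ and unlimited piles, which includes the original set-up, when the turn backtracks after an elimination. We also prove it for $c\geq 3$ and $k\geq 2$ under the elimination rule of De Carufel and Jerade, completed where it is undefined. In both settings the first player is a dummy with Shapley value $0$, no player can force a win alone, the core is empty, and each of the other three players wins in some subgame perfect equilibrium. The proof combines strategy stealing with an endgame analysis, and it is not constructive.
\end{abstract}

\section{So Long Sucker: An Introduction}
\label{sec:intro}

\emph{So Long Sucker} (SLS) was published in 1964 by Hausner, Nash, Shapley and Shubik~\cite{SLS}. It is a game of perfect information for four players, in which the player who moves usually chooses who moves next. Its inventors presented it as a game about alliances. They asserted that unenforceable agreements are necessary in order to win, and that it may pay to break them. This raises the basic question of cooperative game theory~\cite{vNM}: \emph{which coalitions can guarantee that the winner is one of their members?} Loeb~\cite{Loeb} discusses the role of winning coalitions in multi-player combinatorial games in general.

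The game has been used in behavioral studies~\cite{HM} and as a benchmark for reinforcement learning~\cite{SA}. Its mathematical study was started by De Carufel and Jerade~\cite{DJ,Jerade}, who solved all endgames with two players and two colors. They proposed endgames with more colors or three players, as well as equilibria, as further problems. We know of no earlier theorem about the outcome of the game from its starting position.

We answer the question above in two settings. The first has at least seven chips per player and unlimited piles, and the turn backtracks after an elimination. The original game has seven chips. The second has at least three chips per player and at least two piles, and uses a completed form of the elimination rule of~\cite{DJ}. In both, any two players who do not move first can defeat the other two. Thus SLS is a three-person majority game in which the first player is a dummy: adding that player to a coalition never turns it from losing to winning.

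The pair steers the game into a symmetric state in which it may give the turn either to an opponent or to that opponent's mirror image. One of the two choices should win. This is a form of strategy stealing, the method that Nash used for Hex (see~\cite{Gale}). There are two obstacles. First, the opponents can open in many ways. Second, the player who moves after an elimination depends on the history of the game, which is not symmetric. Most of the work goes into the second obstacle.

The rest of this section gives the rules. Section~\ref{sec:mirror} states the main result, and Section~\ref{sec:opening} treats the opening. Sections~\ref{sec:special} and~\ref{sec:back} treat the two elimination rules. Section~\ref{sec:final} completes the proof and draws the consequences.

\subsection{Setup}

Players are denoted by script letters and their colors by the matching lower-case letters. Each of the four players starts with $c$ chips of their own color. The board has $k$ piles, initially empty. If $k\geq 4c$, then a player holding a chip can always find an empty pile, so the number of piles is in effect unlimited.

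We use the vocabulary of~\cite{DJ}. A chip in a player's hand is a \emph{guard} if it has that player's color, and a \emph{prisoner} otherwise. A pile is a \emph{singleton} if it has one chip and \emph{long} if it has more. It is an \emph{$x$-pile} if its top chip has color $x$. The number of chips in a pile $\pi$ is $|\pi|$. A player who has not been eliminated \emph{remains}, and the last remaining player wins.

\subsection{The Rules of the Game}
\label{sec:rules}

One player is \emph{active} in each turn. After any transfers, the active player places a chip from their hand on a pile. An active player with no chip is eliminated, and the turn \emph{rebounds}.

\paragraph{Capture Rule:} If a chip of color $x$ is placed on an $x$-pile and $\pX$ remains, then $\pX$ discards one chip of the pile, takes the others, and becomes active. If $\pX$ has been eliminated, the whole pile is discarded and the turn rebounds.

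\paragraph{Next Player Rule:} After a placement without capture, the active player gives the turn to any remaining player whose color is absent from the pile, possibly themselves. If there is no such player, the turn goes to the remaining player whose highest chip in the pile is lowest.

\paragraph{Transfer Rule:} Prisoners may be discarded or donated to a remaining player. Guards may not. At the table this can happen at any time. To obtain a finite game tree, we let the active player call on each other remaining player once at the start of the turn, in any order. The active player makes their own transfers last.

\medskip
The original rules send a rebounding turn back to the player who gave it, and further back if needed. We consider two precise versions. The first follows the reading of Sharan and Adak~\cite{SA}, and the second follows~\cite{DJ}.

\paragraph{Backtracking Rule:} The turn goes to the remaining player who placed a chip most recently.

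\paragraph{Special Rule:} The \emph{giver} of a player $\pP$ is the last other player whose placement gave the turn to $\pP$. Start from the eliminated player who causes the rebound, and follow givers until a remaining player is reached. That player gets the turn.

\medskip
Either rule can fail to produce a player, as Sharan and Adak observed for backtracking. In that event we let the active player, even if just eliminated, name a remaining player. Under the Backtracking Rule, the winning coalitions do not depend on this provision (see Section~\ref{sec:final}).

\paragraph{Remarks}
\begin{itemize}
\item A player who places a guard either captures, and then still has a guard, or gives the turn to someone else.
\item Consecutive chips of a pile on the board have different colors.
\item The game is finite. A capture reduces the number of chips in play, and any other placement reduces the number of chips in hand.
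\end{itemize}

\subsubsection{Example}

Suppose that the first player $\pA$ places a chip and gives the turn to $\pX$, who places a chip on another pile. Now $\pA$ and $\pX$ have $c-1$ chips each, while the other players $\pB$ and $\pY$ have $c$. Player $\pX$ may give the turn to $\pB$ or to $\pY$. The two resulting states differ only by exchanging the pairs $\{\pA,\pB\}$ and $\{\pX,\pY\}$.

Their histories are not exchanged, however. Suppose that $\pB$ and $\pY$ then give the turn to each other until both are eliminated. The Special Rule cycles between them, whereas the Backtracking Rule gives the turn to $\pX$ in both games.

\section{Coalitions and Mirror States}
\label{sec:mirror}

A coalition \emph{can force a win} if its members have strategies ensuring that one of them wins, whatever the other players do. It is \emph{winning} if it can force a win from the starting position. A coalition and its complement are the two \emph{sides} of a finite game of perfect information, so exactly one of them can force a win.

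The active side loses nothing by calling on its opponents first, since postponing its own transfers gives them no new option. We assume that it does so. In the strategies we describe, partners hand each other prisoners as needed, and discard any prisoner donated by an opponent.

Two moves will occur often. A player \emph{passes to $\pP$} with a chip by placing it on an empty pile and giving the turn to $\pP$. This is legal whenever the chip does not have the color of $\pP$. A player \emph{covers} a nonempty pile by placing a guard on it without capturing.

\begin{definition}[Mirror State]
Let the players be divided into two pairs. A state is a \emph{mirror state} if the following conditions hold.
\begin{enumerate}
\item All four players remain, and each holds at least one guard and no prisoner.
\item The board consists of two singletons, whose colors belong to opposite pairs. The players of these colors are the \emph{anchors}, and the other two are the \emph{candidates}.
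\item The anchors have equally many guards, and so do the candidates.
\end{enumerate}
We write $\sigma$ for the permutation that exchanges the two anchors and the two candidates.
\end{definition}

\begin{definition}[Control]
A pair \emph{controls} a mirror state if it can produce that state without giving the turn to an opponent, in such a way that its anchor places at least one chip and the last action is the placement of one of the two singletons.
\end{definition}

By the Next Player Rule, the pair may then give the turn to either candidate. Our aim is the following result, whose proof is divided as in Table~\ref{tab:cases}.

\begin{framed}
Assume either the Backtracking Rule with $c\geq7$ and $k\geq4c$, or the Special Rule with $c\geq3$ and $k\geq2$. A coalition is winning if and only if it contains at least two players other than the first player.
\end{framed}

\begin{table}[ht]
\centering
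\begin{tabular}{|l||c|l|l|}
\hline
rule & $p$ & method & Propositions\\ \hline\hline
Special & $0$ & direct strategy & \ref{prop:weak}\\ \hline
Special & $\geq1$ & mirror state & \ref{prop:control} and \ref{prop:special}\\ \hline
Backtracking & $\leq3$ & direct strategy & \ref{prop:weak}\\ \hline
Backtracking & $\geq4$ & mirror state & \ref{prop:control} and \ref{prop:back}\\ \hline
\end{tabular}
\caption{The cases of the proof. Here $p$ is the number of chips of the first player when the opposing pair first gets the turn.}
\label{tab:cases}
\end{table}

\section{The Opening}
\label{sec:opening}

In this section $\pA$ is the first player, and $\{\pX,\pY\}$ plays against $\{\pA,\pB\}$. We assume $k\geq2$ and allow either rebound rule.

\subsection{Plain States}

\begin{definition}
A state is \emph{plain} if all four players remain and the following conditions hold.
\begin{enumerate}
\item Players $\pA$ and $\pB$ hold only guards, and their numbers of chips differ by at most one.
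\item Every chip on the board has color $a$ or $b$.
\item There is at most one long pile. If there is one, it has length two, and the player whose color is on top holds no more chips than their partner.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:round}
Consider a plain state without long piles. Suppose that one of $\pA,\pB$ is active, has a chip, and has at least as many chips as the other. Suppose that $\pX$ and $\pY$ make no transfers. When $\pX$ or $\pY$ next becomes active, either both $\pA$ and $\pB$ have been eliminated, or the state is plain. In the latter case $\pA$ and $\pB$ hold fewer chips in total, and every color that has been on the board in the meantime is on it.
\end{lemma}

\begin{proof}
The active player has three kinds of placement. Capturing their own singleton leaves their hand unchanged and keeps the turn. Playing on an empty pile costs one chip and gives the turn away. Covering their partner's singleton costs one chip and gives the turn to $\pX$ or $\pY$.

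Hence $\pA$ and $\pB$ lose chips alternately, and only their last placement can create a long pile. The active one always has as many chips as the other, or one more. If the active one has none, then so does the other, and both are eliminated in succession. Otherwise the player who places last ends with no more chips than their partner, and the state is plain. Finally, a player who captures a singleton must place another guard, so no color disappears.
\end{proof}

\subsection{Sweeping the Board}

Suppose that two partners have at least two guards each, and that one of them is active. Let $\pi_1,\dots,\pi_s$ be nonempty piles containing neither of their colors. The partners \emph{sweep} these piles as follows. They cover $\pi_1,\dots,\pi_s$ alternately, giving the turn to each other. Each captures the pile they have covered as soon as the turn comes back. After $\pi_s$ has been covered, the other partner returns the turn by a pass, made with what we call the \emph{closing chip}.

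A partner who discards one of the original chips of a pile keeps their number of guards. A partner who discards a guard instead \emph{converts} the pile: they lose one guard and keep all its original chips as prisoners.

\begin{lemma}
\label{lem:harvest}
Consider a plain state with both $a$ and $b$ on the board. Suppose that $\pX$ and $\pY$ hold $h\geq2$ guards each and no prisoner, and that one of them is active. Let $\{d,e\}=\{a,b\}$. Without giving the turn to an opponent, they can reach a state in which each has $h-1$ guards, the board is a single $d$-singleton, and their only prisoner is an $e$ chip held by the active one.
\end{lemma}

\begin{proof}
Say that $\pX$ is active, and let $s$ be the number of nonempty piles.
\begin{enumerate}
\item Suppose $s\geq2$. Order the piles so that $\pi_{s-1}$ contains $d$ and $\pi_s$ contains $e$. The partners sweep all of them, converting only the last two. The closing chip is the $d$ chip from $\pi_{s-1}$, placed on the pile just emptied. All prisoners except one $e$ chip are discarded.
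\item Suppose $s=1$. The pile consists of $d$ and $e$. It is swept with a guard of $\pY$ as the closing chip, and $\pX$ converts it. Then $\pX$ passes to $\pY$ with $d$ and donates $e$ to $\pY$, who captures the $y$-singleton. \qedhere
\end{enumerate}
\end{proof}

Apply Lemma~\ref{lem:round} to the starting position. Unless $\pA$ and $\pB$ are both eliminated, the pair $\{\pX,\pY\}$ first gets the turn in a plain state. Let $p$ and $q$ be the numbers of chips of $\pA$ and $\pB$ at that moment. Then $p<c$ and $p\in\{q-1,q\}$. If $q=c$, the board is a single $a$-singleton. If $q<c$, both $a$ and $b$ are on the board.

\begin{prop}
\label{prop:control}
If $p\geq1$, then $\{\pX,\pY\}$ controls a mirror state whose anchors have $p$ guards.
\end{prop}

\begin{proof}
The partners apply Lemma~\ref{lem:harvest} with $d=a$ a total of $c-q$ times. Between two applications, the active partner places the $b$ prisoner on an empty pile and keeps the turn. Since $q\geq1$, every application starts with $h\geq2$. This leaves each partner with $q$ guards, and a single $a$-singleton on the board.

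If $p=q-1$, the active partner discards any prisoner and places a guard on an empty pile. This gives the required state, with that partner and $\pA$ as anchors.

If $p=q$, then $q<c$, and we modify the last application of the lemma. In its first case, the partner who captures $\pi_s$ does not convert it and keeps no prisoner. That partner has $q+1$ guards, and places one on an empty pile. In its second case, $\pX$ discards the $b$ chip and the procedure stops when $\pX$ places $a$. All four players then have $q$ guards, and the anchors are $\pA$ and $\pY$. In every case the pair's anchor has placed a chip.
\end{proof}

When the opponents have spent most of their chips, no symmetry is needed.

\begin{prop}
\label{prop:weak}
Consider a plain state with both $a$ and $b$ on the board, in which $\pA$ and $\pB$ hold $t$ chips in total. Suppose that $\pX$ and $\pY$ hold $h\geq1$ guards each and no prisoner, and that one of them is active. If $t\leq h-2$, or if $t\leq h$ and $k\geq4c$, then $\{\pX,\pY\}$ can force a win.
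\end{prop}

\begin{proof}
We use induction on $h$. Write $\{\pP,\pQ\}=\{\pA,\pB\}$, where $\pP$ has at least as many chips as $\pQ$.

Suppose $h=1$. Then $t\leq1$ and $k\geq4c$. The active partner, say $\pX$, passes to $\pP$. If $t=0$, then $\pP$ and $\pX$ are eliminated. If $t=1$, then no long pile has the color of $\pP$ on top, so $\pP$ is left without chips upon giving the turn away. If the turn goes to $\pQ$, both opponents are eliminated. If it goes to $\pY$, then $\pY$ passes to $\pQ$, and $\pQ,\pY,\pP$ are eliminated in this order. If it goes to $\pX$, then $\pX$ and $\pP$ are eliminated. Whenever $\pX$ and $\pP$ are eliminated, $\pY$ has a guard and $\pQ$ has no chip, so $\pY$ wins whoever is active.

Suppose $h\geq2$. The partners apply Lemma~\ref{lem:harvest} with $d$ the color of $\pP$, and pass to $\pP$ with $e$. If $t\geq1$, Lemma~\ref{lem:round} shows that both opponents are eliminated or the induction hypothesis applies. If $t=0$, then $\pP$ is eliminated. The partner who passed then covers the $d$-singleton and gives the turn to $\pQ$, who is eliminated too.
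\end{proof}

\section{Mirror States under the Special Rule}
\label{sec:special}

\begin{prop}
\label{prop:special}
Under the Special Rule, a pair that controls a mirror state can force a win.
\end{prop}

\begin{proof}
Let the turn be given to a candidate $\pM$. Call a giver \emph{old} if it was determined by this placement or an earlier one. We claim that no old giver is ever consulted. Only the givers of the first two eliminated players can be consulted, since the third elimination ends the game.

Let $\pE$ be the first player eliminated, and let $\pG$ be the giver of $\pE$ at that time. Since $\pE$ had a guard, $\pE$ gave the turn away and afterwards received it from $\pG$. So this giver is not old. Until the second elimination, every rebound goes to $\pG$, who has already been active. Thus every player other than $\pM$ who is active in this period has received the turn by a new placement.

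Suppose that the giver of $\pM$ stays old throughout the period. Then $\pM$ gave the turn away only once before the elimination of $\pE$, at a time when nobody else had yet been active. Hence $\pG\neq\pM$. So $\pM$ is not active again in the period, and is not one of the first two players eliminated. This proves the claim.

It follows that $\sigma$ is an isomorphism between the two games obtained by giving the turn to the two candidates. Since $\sigma$ exchanges the sides, each side can force a win in exactly one of them. The controlling pair chooses that one.
\end{proof}

\section{Mirror States under the Backtracking Rule}
\label{sec:back}

Throughout this section we assume the Backtracking Rule and $k\geq4c$. The example in Section~\ref{sec:intro} shows that the history can now break the symmetry. This happens only if two opponents keep the turn between themselves until both are eliminated. We show that along any such play that matters, one of the sides has an alternative that wins regardless of the history.

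We write the two sides as $\{\pW,\pZ\}$ and $\{\pW',\pZ'\}$. We call $\pZ,\pZ'$ the \emph{duelists} and $\pW,\pW'$ the \emph{bystanders}. Both bystanders remain in all the states considered. The lemmas below hold for every history, and also with the sides exchanged.

\subsection{Endgames with Two or Three Players}

The first lemma adapts the covering idea of the strategy $\mathcal S$ of~\cite{DJ}. When only the bystanders remain, define the \emph{reserve} of $\pW'$ as the number of chips in their hand that are not of color $w$, plus, if $\pW'$ has a guard, the sum of $|\pi|-1$ over all $w'$-piles $\pi$. Define the \emph{stock} of $\pW$ as their number of guards, plus one if they hold a chip of an eliminated color.

\begin{lemma}
\label{lem:two}
Suppose that only the bystanders remain and that $\pW'$ is active. If the stock of $\pW$ is at least the reserve of $\pW'$, then $\pW$ can force a win.
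\end{lemma}

\begin{proof}
We show that $\pW$ can always return the turn and restore the inequality. This suffices because the game is finite.

While $\pW'$ keeps the turn, the reserve does not increase. Indeed, capturing a $w'$-pile $\pi$ gains at most $|\pi|-1$ chips, and no new $w'$-pile appears. Suppose that $\pW'$ gives up the turn by a placement on $\pi$, and let $R$ be the reserve afterwards, with $\pi$ left out of the sum. Either the chip placed was not of color $w$, or it made a capture that gains $\pW$ a guard. In both cases the stock is now at least $R+1$.

If $\pW$ has a guard, then $\pW$ covers $\pi$ if it is a $w'$-pile, and otherwise passes with the guard. The turn goes to $\pW'$, whose reserve is $R$. If $\pW$ has no guard, then $R=0$, so $\pW'$ has no guard either. Then $\pW$ passes with the chip of an eliminated color, and the reserve is $0$.
\end{proof}

\begin{lemma}
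\label{lem:three}
Suppose that exactly one duelist $\pT$ remains and that every long pile is a $t$-pile. Suppose that $\pW'$ is active and holds at most $n$ chips, all guards, while $\pW$ has at least $n$ guards. If $\pT=\pZ$, or if $\pT$ has no chip and $n\geq2$, then $\{\pW,\pZ\}$ can force a win.
\end{lemma}

\begin{proof}
We use induction on $n$. Whenever $\pZ$ is active, $\pZ$ discards any prisoners and passes to $\pW$ with a guard if possible. If $\pW'$ has no chip, then $\pW'$ is eliminated. This leaves $\pW$ either with a partner, or with a guard against an opponent without chips.

Otherwise $\pW'$, possibly after capturing singletons, places a guard on a pile $\pi$ without capturing. If $\pi$ was a $t$-pile, the turn goes to $\pW$. So if the turn goes to $\pT$ and $\pT$ is eliminated, then $\pi$ now has length at most two. In that case $\pW'$ is active with reserve at most $n$, and Lemma~\ref{lem:two} applies.

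In all other cases the turn reaches $\pW$, and $\pW'$ has at most $n-1$ chips. If $n=1$, then $\pT=\pZ$, and a pass to $\pW'$ wins. If $n\geq2$, then $\pW$ covers $\pi$. The top two chips are $w'$ and $w$, so the turn goes to $\pT$. It comes back by a pass or an elimination. Then $\pW$ captures $\pi$, discarding $w'$, and passes to $\pW'$ with a guard. We conclude by Lemma~\ref{lem:two} if $\pT$ was eliminated, and by induction otherwise.
\end{proof}

Call a pile \emph{mixed} if it contains both $z$ and $z'$. Suppose that $\pW$ is active with at least two guards, and that the remaining duelists have no chips. We say that $\pW$ \emph{takes} a pile $\pi$ if $\pW$ covers it, gives the turn to a duelist who is then eliminated, and captures it on the rebound.

The Next Player Rule allows this for a nonempty pile $\pi$ that is neither mixed nor a $w$-pile, provided that both duelists remain, or that one remains and $\pi$ does not have that duelist's color on top. This is clear if the color of a remaining duelist is absent from $\pi$. Otherwise only one duelist remains and $\pi$ is a $w'$-pile, so that duelist's highest chip is the lowest once $\pi$ is covered.

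Taking a pile costs no guard. If the pile was long and contained at most one $w'$ chip, then $\pW$ also gains a chip that is not of color $w'$. Capturing a long $w$-pile gains a guard.

\begin{lemma}
\label{lem:extra}
Suppose that no pile is mixed and that $\pW'$ holds at most $n$ chips, all guards, where $n\geq2$. Suppose that $\pW$ is active and has $n$ guards and at least one further chip that is not of color $w'$. Then $\{\pW,\pZ\}$ can force a win in each of the following situations.
\begin{enumerate}
\item No duelist remains, and there is no long $w'$-pile.
\item Exactly one duelist $\pT$ remains, $\pT$ has no chip, and there is at most one long $w'$-pile.
\end{enumerate}
\end{lemma}

\begin{proof}
Player $\pW$ captures all long $w$-piles. If $\pT$ remains and some long pile is not a $t$-pile, then $\pW$ takes such a pile, choosing the long $w'$-pile if there is one. Then $\pW$ passes to $\pW'$ with the further chip, and Lemma~\ref{lem:two} or Lemma~\ref{lem:three} applies.
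\end{proof}

\subsection{The Last Chip of a Duelist}

A chip is \emph{loose} if it has a bystander's color and is not in that bystander's hand. A state is \emph{tame} if no pile is mixed, there is at most one loose chip of each of the colors $w,w'$, and every prisoner is a loose chip. In a tame state, every long pile contains a loose chip.

The \emph{count} of $\pW$ is the number of guards of $\pW$, plus one if $\pZ$ holds a $w$ chip. The count of $\pW'$ is defined in the same way.

\begin{lemma}
\label{lem:last}
Consider a tame state in which $\pZ$ is active, $\pZ'$ has no guard, and there is a $z'$ chip on the board. Suppose that $\pW$ has $n\geq4$ guards and that the count of $\pW'$ is at most $n$. Then $\{\pW,\pZ\}$ can force a win in each of the following situations.
\begin{enumerate}
\item[(a)] The only chip of $\pZ$ is a $w'$ chip, there is a $z$ chip on the board, and either $\pZ'$ has been eliminated or the opponents hold no $w$ chip.
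\item[(b)] The only chip of $\pZ$ is a guard, $\pZ'$ remains, and the opponents hold no $w$ chip.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two different piles contain $z$ and $z'$. At most one loose chip is on the board, so one of these piles is a singleton. Player $\pZ$ places $w'$ on it and gives the turn to $\pW$, who takes it and gains a $z$ or $z'$ chip. If a duelist still remains, then both remained before, so $\pW'$ holds only guards and Lemma~\ref{lem:extra} applies. Otherwise $\pW$ passes to $\pW'$ with the chip gained, and Lemma~\ref{lem:two} applies.

(b) Player $\pZ$ passes to $\pW$. Let $\pi$ be a longest $z$-pile. Player $\pW$ covers $\pi$ and gives the turn to $\pZ'$, whose only possible chip is the loose $w'$. There are three cases.
\begin{enumerate}
\item Suppose that $\pZ'$ places $w'$. Then $\pW'$ has at most $n-1$ guards and cannot be given the turn. Neither duelist has a chip, so the turn reaches $\pW$, possibly after eliminations.

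If $w'$ was placed on $\pi$, then $z'$ was the only color absent from that pile. So $\pZ'$ has been eliminated and $\pZ$ remains. Player $\pW$ takes $\pi$ and has at least $n$ guards again, and Lemma~\ref{lem:extra} applies with $n-1$ in place of $n$.

If $w'$ was placed elsewhere, $\pW$ captures $\pi$ and has at least $n$ guards. If a duelist remains, $\pW$ takes the $w'$-pile and Lemma~\ref{lem:extra} applies with $n-1$. If none remains, $\pW$ covers the $w'$-pile and Lemma~\ref{lem:two} applies.

\item Suppose that $\pZ'$ is eliminated, and that there was a long pile before $\pi$ was covered. Player $\pW$ captures $\pi$ without discarding a guard. If $\pi$ was long, this gains a chip not of color $w'$. Otherwise no long pile is a $z$-pile, and $\pW$ gains such a chip by taking or capturing a long pile, choosing the long $w'$-pile if there is one. In both cases Lemma~\ref{lem:extra} applies.

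\item Suppose that $\pZ'$ is eliminated, and that there was no long pile. Player $\pW$ captures $\pi$ and discards a guard, keeping $n-1$ guards and a $z$ chip. Then $\pW$ covers a $z'$-singleton $\pi'$ and gives the turn to $\pW'$. This leaves $\pW$ with $n-2\geq2$ guards. Unless eliminated, $\pW'$ eventually places a guard on a pile $\rho$ without capturing, and has at most $n-1$ guards left.
\begin{enumerate}
\item[(i)] If the turn goes to $\pW$, then $\rho\neq\pi'$. Player $\pW$ captures $\pi'$, and has $n-1$ guards and the $z$ chip. Lemma~\ref{lem:extra} applies with $n-1$.
\item[(ii)] If the turn goes to $\pZ$ and $\rho$ was empty, then $\pW$ lets $\pZ$ be eliminated. The stock of $\pW$ is $n-1$, and Lemma~\ref{lem:two} applies.
\item[(iii)] If the turn goes to $\pZ$ and $\rho$ was nonempty, then $\pW$ donates the $z$ chip to $\pZ$, who passes to $\pW$. Player $\pW$ captures $\pi'$ if $\pi'\neq\rho$, and then takes $\rho$. Now $\pW$ has $n-1$ guards and also the bottom chip of $\rho$, which is not of color $w'$. Lemma~\ref{lem:extra} applies with $n-1$. \qedhere
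\end{enumerate}
\end{enumerate}
\end{proof}

\subsection{Duels}

A side that captures a mixed pile will often be able to build a new mirror state.

\begin{lemma}
\label{lem:rebuild}
Suppose that all four players remain, and that the board consists of singletons of colors $z$ and $z'$, at least one of color $z'$. Suppose that $\pW'$ and $\pZ'$ hold $r\geq1$ and $m\geq1$ guards, respectively, and nothing else. Suppose that $\pW$ has $r+1$ guards, and that $\pZ$ is active with $G\geq\max\{m,2\}$ guards and a $w'$ chip. Then $\{\pW,\pZ\}$ controls a mirror state whose anchors have $r$ guards.
\end{lemma}

\begin{proof}
The partners discard all other prisoners, and $\pZ$ captures the $z$-singletons.

Suppose $G-m\geq3$. The partners sweep one $z'$-singleton with $w'$ as the closing chip. They then sweep the resulting $w'$-singleton with the captured $z'$ as the closing chip. Player $\pZ$ converts both piles. This lowers $G$ by two and changes nothing else. By repeating it, we may assume $G-m\in\{0,1,2\}$, still with $G\geq2$.

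Now the partners sweep all $z'$-singletons. They discard the $z'$ chip at every capture, except possibly at the last capture made by $\pZ$. If $G-m=1$, then $\pZ$ converts that pile and discards the prisoner. If $G-m=2$, then $\pZ$ converts it and donates the prisoner to $\pZ'$. In all cases the duelists end with the same positive number of guards.

The closing chip is a guard if $\pW$ places it, and $w'$ if $\pZ$ places it. After the last capture, the other partner places the other of these two chips on an empty pile. The result is a mirror state with anchors $\pW$ and $\pW'$.
\end{proof}

\begin{prop}
\label{prop:back}
Under the Backtracking Rule with $k\geq4c$, a pair that controls a mirror state whose anchors have at least four guards can force a win.
\end{prop}

We argue by induction on the number of chips in play in the mirror state. Assuming that the opponents can win after both choices of candidate, we let their two strategies play each other. We then find a moment at which one of these strategies can be beaten.

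\begin{proof}
Let Game~1 and Game~2 arise from giving the turn to the opponents' candidate and to the pair's candidate, respectively. Suppose that the opponents have a winning strategy in each. Let the pair play both games at once against these strategies, copying each opposing action into the other game by means of $\sigma$.

The plays cannot be images of each other to the end, since the pair would then win one of them. They can separate only at a rebound at which no remaining player has placed a chip since the mirror state. Everybody had a guard, so at least two players have placed chips by then. At most two have been eliminated. Hence exactly two players have been active, and both have been eliminated. They are not partners, since otherwise the pair would again win one of the games.

Take these two players in Game~1 as the duelists, and call the play up to this rebound the \emph{duel}. One duelist is the candidate who started, so at least one bystander is an anchor and has at least four guards. The bystanders place no chip, so there is at most one loose chip of each color. Until a mixed pile appears, a duelist can capture only their own chips and loose chips, and no other capture is possible. Hence the state is tame until then.

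In Game~2, the pair's surviving member is its anchor. By the definition of control, this player has placed a chip more recently than the surviving opponent, and so gets the turn. Since the plays separate, the pair's survivor also gets the turn in Game~1. The pair loses both games. Applying $\sigma$ to Game~2, we obtain:
\begin{equation}
\label{eq:zugzwang}
\text{at the end of the duel, neither bystander can force a win if given the turn.}
\end{equation}

Call a side \emph{safe} at a moment of the duel if it can force a win from there, whatever happened before the mirror state. The pair is never safe, because the opponents are following a winning strategy in Game~1. The opponents are never safe, because $\sigma$ would turn this into a win for the pair in Game~2. We reach a contradiction by finding a safe side.

\medskip\noindent\textbf{Case 1: no mixed pile appears.}
All states of the duel are tame. At its end, a bystander with more guards than the other would win if given the turn. They would cover the pile with the other's color on top, or pass if there is none, and apply Lemma~\ref{lem:two}. So by~\eqref{eq:zugzwang}, the two counts are equal at the end.

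Call $\pZ$ \emph{armed} if $\pZ$ remains, and either $\pZ$ has a guard or one of $\pW,\pZ$ holds the loose $w'$. Define this for $\pZ'$ symmetrically. Both duelists are armed at the start and neither is at the end. Consider the last action (a transfer of one chip, a placement or an elimination) before which some duelist is armed, and name the sides so that this duelist is $\pZ$. Only a duelist's own side can disarm them. So the action belongs to $\{\pW,\pZ\}$, and $\pZ'$ is already unarmed. We examine the moment just before it.

\begin{enumerate}
\item Suppose that the count $n$ of $\pW$ is at least that of $\pW'$. Then $n\geq4$. Let $\pZ$ donate any $w$ chip to $\pW$. The last guard placed by $\pZ'$ is still on the board, since nobody could have captured it.

If $\pZ$ has a guard, then the action is the placement of the last one, and this side does not hold $w'$. In the duel the turn then goes to $\pZ'$. So $\pZ'$ remains, and being unarmed, belongs to a side that holds no $w$ chip. Lemma~\ref{lem:last}(b) applies.

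If $\pZ$ has no guard, then there is a $z$ chip on the board, and this side holds $w'$. Should $\pZ'$ be active, then $\pZ'$ has no chip. In that event the side keeps $w'$, so that $\pZ'$ is eliminated and $\pZ$ becomes active. Now Lemma~\ref{lem:last}(a) applies. In either case $\{\pW,\pZ\}$ is safe.

\item Suppose that the count of $\pW$ is smaller than that of $\pW'$. No further capture occurs in the duel, so no action of $\{\pW,\pZ\}$ can reduce the difference. Since the counts end up equal, $\{\pW',\pZ'\}$ later parts with a loose chip while its count is still the larger. At that moment neither duelist is armed. Let this side put the chip in the hand of $\pW'$ instead, or leave it there.

Then $\pZ'$ has no chip or has been eliminated. Player $\pW'$ has $n'\geq4$ guards, and $n'$ exceeds the count of $\pW$. Player $\pW$ holds only guards, and $\pZ$ holds at most the loose $w$. (If the chip in question is $w$, then $\pZ'$ has been eliminated, so $\pZ$ remains and is unarmed.) At most one loose chip can be on the board from now on, so a $w$-pile has length at most two.

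Suppose that both duelists are eliminated before a bystander becomes active. We use Lemma~\ref{lem:two} with the sides exchanged. If $\pW$ gets the turn, their reserve is at most $(n'-1)+1$, and the lemma applies at once. If $\pW'$ gets the turn, it applies after $\pW'$ covers the $w$-pile, or passes if there is none.

The only other possibility is that $\pZ$ places $w$ and gives the turn to $\pW'$. Then $\pW'$ takes that pile, and Lemma~\ref{lem:extra} applies with the sides exchanged and $n=n'-1$. Hence $\{\pW',\pZ'\}$ is safe.
\end{enumerate}

\noindent\textbf{Case 2: a mixed pile appears.}
Name the sides so that the first mixed pile $\Pi$ is created by a guard of $\pZ$. The turn goes to $\pZ'$, although $\Pi$ contains $z'$. So $\Pi$ contains all four colors, and the highest chip of $\pZ'$ is the lowest. In particular both loose chips exist and lie in $\Pi$. Thus the bystanders are the two anchors, each with $r\geq4$ guards. Nobody holds a prisoner, and every other nonempty pile is a singleton of color $z$ or $z'$. Let $g$ and $g'$ be the numbers of guards of $\pZ$ and $\pZ'$ just after $\Pi$ is created.

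\begin{enumerate}
\item Suppose $g=g'=0$. Then Lemma~\ref{lem:last}(b) applies just before the placement, so $\{\pW,\pZ\}$ was safe.

\item Suppose $g'\geq1$, and either $g=0$ or $g'\geq g+3$. Let $\pZ'$ pass to $\pW'$, who covers $\Pi$. The turn returns to $\pZ'$, who passes to $\pW'$ again, or is eliminated if $g'=1$. Then $\pW'$ captures $\Pi$ and discards a $z'$ chip. Now $\pW'$ has $r+1$ guards, a $w$ chip and a $z$ chip, and there is no long pile. We use the lemmas with the sides exchanged.

If $g=0$, then $\pW'$ eliminates $\pZ$ by passing with $w$, and passes to $\pW$ with $z$. Lemma~\ref{lem:two} or Lemma~\ref{lem:three} applies. If $g\geq1$, then $\pW'$ donates $w$ to $\pZ'$ and passes to $\pZ'$ with $z$. Lemma~\ref{lem:rebuild} applies with $G=g'-2$ and $m=g$.

\item Suppose $g\geq1$ and $g'\leq g+2$. Follow the duel until $\pZ$ is active again. If $g'=0$, then $\pZ'$ has been eliminated. Otherwise $\pZ'$ has passed to $\pZ$, possibly after capturing singletons, because covering $\Pi$ or a $z$-singleton would give the turn to a bystander. Let $\pZ$ capture $\Pi$, discard a $z'$ chip and donate $w$ to $\pW$. Now $\pZ$ has $g+1\geq2$ guards and the $w'$ chip, and there is no long pile.

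If $g'\leq1$, then $\pZ$ eliminates $\pZ'$ by passing with a guard, should $\pZ'$ remain, and passes to $\pW'$ with a guard. Lemma~\ref{lem:three} applies. If $g'\geq2$, then Lemma~\ref{lem:rebuild} applies with $G=g+1$ and $m=g'-1$.
\end{enumerate}

When Lemma~\ref{lem:rebuild} is used, the new mirror state has anchors with $r\geq4$ guards. It has fewer chips in play, because $\Pi$ was captured. The side that controls it is therefore safe by the induction hypothesis. In the other situations a side is safe by the lemma quoted. This contradiction completes the proof.
\end{proof}

\section{Final Theorem}
\label{sec:final}

\begin{theorem}
\label{thm:main}
Consider SLS as defined in Section~\ref{sec:rules}, either under the Backtracking Rule with $c\geq7$ and $k\geq4c$, or under the Special Rule with $c\geq3$ and $k\geq2$. A coalition is winning if and only if it contains at least two players other than the first player.
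\end{theorem}

\begin{proof}
Let $\pA$ be the first player, let $\pX,\pY$ be any two others, and let $\pB$ be the fourth. If $\pA$ and $\pB$ are both eliminated before $\pX$ or $\pY$ is active, then $\{\pX,\pY\}$ wins. Otherwise let $p$ and $q$ be as in Section~\ref{sec:opening}.

Under the Backtracking Rule, Propositions~\ref{prop:control} and~\ref{prop:back} apply if $p\geq4$. If $p\leq3$, then $q\leq4<c$ and $p+q\leq7\leq c$, so Proposition~\ref{prop:weak} applies with $h=c$. Under the Special Rule, Propositions~\ref{prop:control} and~\ref{prop:special} apply if $p\geq1$. If $p=0$, then $p+q\leq1\leq c-2$, so Proposition~\ref{prop:weak} applies.

Hence $\{\pX,\pY\}$ is winning, and so is every coalition containing it. The complement of any other coalition contains such a pair, so no other coalition is winning.
\end{proof}

With these strategies, three different players place chips before anyone is eliminated, unless $\pA$ and $\pB$ are both eliminated at the outset. So the Backtracking Rule always produces a player while the outcome is in doubt. The first part of the theorem therefore also holds if a failed rebound is settled by lot, as in~\cite{SA}.

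Some hypothesis on $k$ is needed. If $k=1$, the first four placements fix a cyclic order of play and nothing is ever captured. The first, fourth and third players are then eliminated in succession. The winner is the second player, who is chosen by the first, so every pair containing the first player is winning.

Theorem~\ref{thm:main} gives the characteristic function of the game~\cite{vNM}. Suppose that the winner receives a divisible prize of value $1$. Let $v(S)=1$ if the coalition $S$ is winning, and $v(S)=0$ otherwise.

\begin{cor}
\label{cor:coop}
Under the hypotheses of Theorem~\ref{thm:main}, the following statements hold.
\begin{enumerate}
\item No player can force a win alone.
\item The first player is a dummy in $v$. The Shapley value~\cite{Shapley} is $0$ for the first player and $1/3$ for each of the others.
\item The core of $v$ is empty. For every division of the prize, some two players receive at most $2/3$ in total and can force a win together.
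\end{enumerate}
\end{cor}

\begin{proof}
The first statement is a case of the theorem. Adding the first player to a coalition never changes $v$, and the other three players are symmetric, which gives the second. For the third, take the two smallest shares among those three players.
\end{proof}

The first and third statements make the inventors' assertions precise: allies are needed, and every division of the prize leaves some pair with a reason to reject it. The theorem also bears on the question about equilibria raised in~\cite{DJ}.

\begin{cor}
Assume the hypotheses of Theorem~\ref{thm:main}, and give payoff $1$ to the winner and $0$ to the others. Each of the three players who do not move first wins in some subgame perfect equilibrium in pure strategies.
\end{cor}

\begin{proof}
Such equilibria exist by backward induction. We use the standard fact that if a player $\pP$ wins in all of them, then $\pP$ can force a win. It follows by induction on the game tree. Call a subgame \emph{doubtful} if it has such an equilibrium that $\pP$ does not win. If $\pP$ decides at the root and all immediate subgames are doubtful, then the game is doubtful. If $\pQ\neq\pP$ decides at the root and some immediate subgame is doubtful, fix an equilibrium witnessing this, and any equilibria in the other subgames. Let $\pQ$ choose a subgame that $\pQ$ wins if there is one, and the doubtful subgame otherwise. Again the game is doubtful. So from a game that is not doubtful, $\pP$ can keep the play out of doubtful subgames, and wins.

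By Corollary~\ref{cor:coop}, some equilibrium is therefore not won by the first player. The rules are invariant under permutations of the other three players, so each of them wins in some equilibrium.
\end{proof}

\section{Conclusion}

In the two settings of Theorem~\ref{thm:main}, the choice of the first player settles the balance of power before a chip is played. Any two of the other three can shut that player out, and the first player has nothing to offer that would make a losing coalition winning.

The proof does not say which candidate should receive the turn in a mirror state, so finding an explicit winning strategy is the natural next problem. Under the Backtracking Rule, the cases $c\leq6$ and $2\leq k<4c$ are not covered. We also do not know whether a winning pair can always decide which of its members wins, or whether the first player wins in some subgame perfect equilibrium. Finally, the rules make sense for any number of players, and one may ask whether every strict majority is then winning.

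\end{document}
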